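# Dynamic Spike Super-resolution from Polylogarithmically Many Frames

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many frames are needed to recover moving point sources by total variation minimization in phase space, when each frame contains the Fourier coefficients up to a frequency $f_c$. The trajectories are polynomials of degree at most $r$ with values in $[0,1]^d$. They keep a distance $\Delta$ from the boundary, and any two of them are $\Delta$ apart at some instant. Collisions and ghost particles are allowed. For $\Delta=f_c^{-\theta}$, with $0<\theta<1/(r+1)$ and $f_c$ large, we construct a set of $(\log f_c)^{O(1)}$ sampling times from which all such configurations are recovered exactly, and stably with respect to noise measured in an $L^1$-type norm in each frame. The stability constant is independent of $f_c$ and of the number of particles.

We then show how little can be improved. The exponent $1/(r+1)$ cannot be exceeded with $f_c^{o(1)}$ frames, nor with any number of frames if the stability constant is to remain bounded. At least $\log_2(1/\Delta)-3$ frames are always necessary, and for $r=1$ this order is attained with a quasi-polynomial cutoff. If the frames are equally spaced, a bounded stability constant requires at least $c/\Delta$ of them.

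## 1 Introduction

An imaging system with cutoff frequency $f_c$ blurs all details smaller than about $1/f_c$. Point sources can nevertheless be located exactly by total variation (TV) minimization, provided that their mutual distances exceed a multiple of $1/f_c$, and the reconstruction is stable [5, 6].

When the sources move, as microbubbles do in ultrasound localization microscopy, one records a sequence of blurred frames. Alberti, Ammari, Romero and Wintz [1] regard a particle with constant velocity as a spike in phase space, and minimize the TV norm there, using equally spaced frames. They prove exact recovery if three frames can be resolved individually and these frames admit no ghost particle, that is, no false trajectory meeting a true particle in each of them. Their stability estimate, on a grid in one dimension, needs separation in every frame and a quantitative absence of ghosts. They leave open both a theory that does not rest on static reconstruction and the extension to higher order motion.

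Holler, Schlüter and Wirth [10] reduce the dimension of this problem and obtain error estimates off the grid, still assuming that some frames are statically resolvable. Liu and Ammari [12] treat a cluster of $N$ particles below the diffraction limit. They use $N(N+1)/2$ time steps and a sparsity constraint, and their constants depend on $N$. For the related problem of radial Fourier sampling in the plane, Dossal, Duval and Poon [7] recover $N$ random spikes from three lines with a cutoff of order $N^2$. In discrete tomography, Matoušek, Přívětivý and Škovroň [13] show that $m$ suitable projections, known exactly, determine every planar set of at most $2^{cm/\log m}$ points.

In this paper we ask how far the method of [1] can be pushed if the sampling times may be chosen. We consider polynomial trajectories of degree at most $r$ that are $\Delta$-separated in the uniform norm and stay $\Delta$ away from the boundary. No frame needs to be resolvable. We prove that polylogarithmically many frames, placed on a Cantor set, give stable recovery at $\Delta=f_c^{-\theta}$ for every $0<\theta<1/(r+1)$ and large $f_c$ (Theorem 8). For the same conclusion, equally spaced sampling needs at least of order $f_c^\theta$ frames. Moreover, no choice of times gives this kind of stability for $\theta>1/(r+1)$ (Proposition 11).

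The main step is to show that every separated family contains a trajectory that stays about $\Delta^{r+1}$ away from all the others in most frames. Related facts are known for continuous time: non-divergence estimates for lattices [11], incidence bounds for well-spaced tubes [9], and restricted projection theorems [8]. Here only polylogarithmically many times are available. We use the submodularity of entropy, an idea applied to projections by Bénard, He and Zhang [3, 4]. Gaussian smoothing gives a version with no additive error, which is what permits so few frames. For $r\ge2$ we add a martingale argument modelled on Arıkan's polarization [2]. The interpolation scheme and the passage from certificates to stability follow [5, 6].

Section 2 introduces the model and the sampling times. Section 3 contains the entropy estimates, and Section 4 the dual certificates and the main result. The lower bounds are proved in Section 5, and Section 6 lists what remains open.

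## 2 Setting the stage

### 2.1 The space of trajectories

Fix $d,r\ge1$. Let $\mathcal P$ be the space of real polynomials of degree at most $r$, and equip $V=\mathcal P^d$ with the norm $\|p\|=\max_{|t|\le1}|p(t)|$. The phase space is
$$\Omega=\{p\in V:\ p([-1,1])\subseteq[0,1]^d\}.$$
A *schedule* is a set $\mathcal S\subset[-1,1]$ of $m\ge1$ times. The data of a complex measure $\lambda$ on $\Omega$ are
$$(\mathcal G\lambda)_{l,t}=\int_\Omega e^{-2\pi i\,l\cdot p(t)}\,d\lambda(p),\qquad l\in\mathbb Z^d,\ \|l\|_\infty\le f_c,\ t\in\mathcal S.$$
After rescaling time, the model of [1] is the case $r=1$ with the *equally spaced* schedule $\{k/K:|k|\le K\}$.

We measure data in the norm
$$\|y\|_*=\max_{t\in\mathcal S}\ \sup\Big\{\Big|\sum_l c_l\,y_{l,t}\Big|:\ \sup_x\Big|\sum_l c_le^{-2\pi i\,l\cdot x}\Big|\le1\Big\}.$$
It is at most the largest $L^1$ norm of the images $\sum_l y_{l,t}e^{2\pi i\,l\cdot x}$. If $\lambda_t$ denotes the push-forward of $\lambda$ under $p\mapsto p(t)$, then
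$$\|\mathcal G\lambda\|_*\le\max_t\|\lambda_t\|_{TV},\qquad \|y\|_*\le\max_t\|y_{\cdot,t}\|_{\ell^2}.\tag{1}$$

**Definition 1.** A set $T\subset\Omega$ is *$\Delta$-separated* if $\|p-p'\|\ge\Delta$ for all distinct $p,p'\in T$, and $p([-1,1])\subseteq[\Delta,1-\Delta]^d$ for all $p\in T$.

Such a set has at most $(C/\Delta)^{d(r+1)}$ elements. Throughout, $c$ and $C$ denote positive constants that depend only on $d$, $r$ and, for the schedules of §2.2, on the parameter $b$.

**Definition 2.** Let $f_c\ge2/\Delta$. The pair $(\mathcal S,f_c)$ is *$(\Delta,C_0)$-stable* if the following holds. For every $\Delta$-separated $T=\{p_1,\dots,p_N\}$, every $\omega=\sum_iw_i\delta_{p_i}$ with $w_i\in\mathbb C$, and every $\lambda$ with $\|\lambda\|_{TV}\le\|\omega\|_{TV}$,
$$\sum_{i=1}^N|\lambda(B_i)-w_i|+\int_\Omega\min\{1,f_c^2\operatorname{dist}(p,T)^2\}\,d|\lambda|(p)\le C_0\|\mathcal G(\lambda-\omega)\|_*,\tag{2}$$
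where $B_i=\{p:\|p-p_i\|<1/f_c\}$.

Suppose that the pair is stable and that $\|y-\mathcal G\omega\|_*\le\sigma$. Then the left-hand side of (2) is at most $2C_0\sigma$ for every solution of
$$\min_\lambda\|\lambda\|_{TV}\quad\text{subject to}\quad\|\mathcal G\lambda-y\|_*\le\sigma.$$
In particular, $\omega$ is the unique solution when $\sigma=0$.

### 2.2 Cantor schedules

Take integers $b\ge r$ and $n\ge1$, and a ratio $0<z\le1/(8b)$. With independent uniform signs $\xi_{k,i}=\pm1$, set
$$t_n=\sum_{k=0}^{n-1}\frac{z^k}{2b}\,(\xi_{k,1}+\dots+\xi_{k,b}).\tag{3}$$
Let $\tau_n$ be the law of $t_n$. Its support is the *Cantor schedule* $\mathcal S(b,z,n)$, a deterministic set of $(b+1)^n$ times.

A *cell of generation $k$*, where $0\le k\le n$, is obtained by fixing the first $k$ terms of (3). Summing geometric series gives the following properties.

- A cell of generation $k$ has diameter at most $2z^k$.
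- Distinct cells of generation $k$ are at distance at least $\frac3{4b}z^{k-1}\ge6z^k$.
- A cell of positive generation carries a fraction between $2^{-b}$ and $1/2$ of the mass of its parent.

## 3 Isolation of particles

### 3.1 An entropy inequality

In this section $T\subset\Omega$ is any set of $N\ge1$ trajectories, and $X$ is uniformly distributed on $T$. We identify $\mathcal P$ with $\mathbb R^{r+1}$ through the monomial basis. A positive semidefinite matrix $A$ of size $r+1$ acts on each component of $p\in V$, and we write $A[p]=\langle Ap,p\rangle$. With an independent standard Gaussian vector $Z\in V$, define
$$Y_A=A^{1/2}X+Z,\qquad h(A)=H(X\mid Y_A),$$
where $H$ is the Shannon entropy with natural logarithms. For positive definite $A$ and $B$, we denote the arithmetic and harmonic means by
$$M_+(A,B)=\tfrac12(A+B),\qquad M_-(A,B)=2(A^{-1}+B^{-1})^{-1}.$$
Both are monotone, and both commute with congruences $A\mapsto U^TAU$ for invertible $U$.

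**Lemma 3.**

(a) *We have $0\le h\le\log N$, and $A\le B$ implies $h(A)\ge h(B)$.*

(b) *For positive definite $A$ and $B$,*
$$h(A)+h(B)\le h\big(\tfrac12M_+(A,B)\big)+h\big(\tfrac12M_-(A,B)\big).$$

(c) *If $A[p-p']\ge\beta$ for all distinct $p,p'\in T$, then $h(A)\le2Ne^{-\beta/8}$.*

(d) *The fraction of $p\in T$ such that $A[p-p']\le1$ for some $p'\in T\setminus\{p\}$ is at most $6h(A)$.*

*Proof.* Suppose that we observe $Y_A$ and $Y_B$ with independent noises, and put $W=A^{1/2}Y_A+B^{1/2}Y_B$. The posterior probability of $p$ is proportional to $\exp(\langle p,W\rangle-\frac12(A+B)[p])$. Given $X$, the vector $W$ is Gaussian with mean $(A+B)X$ and covariance $A+B$. Hence $H(X\mid Y_A,Y_B)=h(A+B)$, and likewise for three observations. This gives (a).

For (b), let $D=\frac12M_-(A,B)$, so that $D\le A$ and $D\le B$. Let $Y,Y',Y''$ be observations with matrices $D$, $A-D$, $B-D$ and independent noises. They are independent given $X$, so the mutual informations satisfy
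$$I(X;Y'\mid Y,Y'')\le I(X,Y'';Y'\mid Y)=I(X;Y'\mid Y).$$
This reads $h(B)-h(A+B-D)\le h(D)-h(A)$. Since $A+B-D\ge M_+(A,B)$, part (a) completes the proof of (b).

For (c), let $L_p$ be the ratio of the likelihoods of $p$ and of $X$ at the observation $Y_A$. Then
$$h(A)=\mathbb E\log\Big(1+\sum_{p\ne X}L_p\Big)\le2\,\mathbb E\sum_{p\ne X}\sqrt{L_p},$$
and a Gaussian integral gives $\mathbb E(\sqrt{L_p}\mid X)=e^{-A[p-X]/8}$.

For (d), join distinct $p,p'$ when $A[p-p']\le1$. A minimal edge cover partitions the non-isolated vertices into stars with at least two vertices each. Condition on $X$ lying in a given star, with centre $p$. The entropy of $X$ is then at least $\log2$. Its mutual information with $Y_A$ is at most the mean relative entropy of the law of $Y_A$ given $X$ with respect to its law given $X=p$, which is $\frac12\mathbb E\,A[X-p]\le\frac12$. Conditioning lowers entropy and $\log2-\frac12>\frac16$, so (d) follows. ∎

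Let $U_sp=p(\cdot+s)$ be the time shift, and put $A^s=U_s^TAU_s$. Superscripts $s$, $t$ and $\pm\ell$ on matrices will always denote such shifts. Note that $(A^s)^{t}=A^{s+t}$. We shall use the matrix
$$Q=\operatorname{diag}(z^{-2n},1,\dots,1),\qquad Q^t[p]=z^{-2n}|p(t)|^2+\sum_{i=1}^r\big|p^{(i)}(t)/i!\big|^2.$$

**Lemma 4.** *There is $\alpha_0=\alpha_0(d,r)>0$ such that, for every $\bar n\ge n$, some $p\in T$ satisfies*
$$\tau_{\bar n}\big\{t:\ |p(t)-p'(t)|<z^n\text{ for some }p'\in T\setminus\{p\}\big\}\le6\,\mathbb E\,h(\alpha_0Q^{t_n}).\tag{4}$$

*Proof.* We have $|t_{\bar n}-t_n|\le z^n$, and all derivatives of elements of $\Omega$ are uniformly bounded on $[-1,1]$. Thus $|(p-p')(t_{\bar n})|<z^n$ implies $Q^{t_n}[p-p']\le1/\alpha_0$ for a suitable $\alpha_0$. By Lemma 3(d), inequality (4) holds on average over $p\in T$. ∎

It remains to bound the right-hand side of (4). We do so by removing the signs in (3) one at a time, until the very anisotropic matrix $Q^{t_n}$ has been replaced by a multiple of the identity $I$.

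### 3.2 Constant velocities

**Lemma 5.** *Let $r=b=1$, and let $S$ be binomial with parameters $n$ and $1/2$. For every $\alpha>0$,*
$$\mathbb E\,h(\alpha Q^{t_n})\le\mathbb E\,h\big(\alpha\,8^{-n}z^{-2S}I\big).$$

*Proof.* Put $D_k=\operatorname{diag}(z^{-2k},1)$, so that $D_n=Q$ and $D_0=I$, and let $\ell=z^k/2$. In the coordinates $(z^{-k}p(0),p'(0))$, the form $D_k$ is the identity and
$$D_{k+1}^{\pm\ell}=z^{-2}\begin{pmatrix}1&\pm\frac12\\ \pm\frac12&\frac14+z^2\end{pmatrix}.$$
The arithmetic mean of these two matrices is $z^{-2}\operatorname{diag}(1,\frac14+z^2)\ge\frac14z^{-2}I$. Their harmonic mean is $\operatorname{diag}((\frac14+z^2)^{-1},1)\ge I$. By Lemma 3(a) and (b), for all $s$ and $\alpha$,
$$h(\alpha D_{k+1}^{s+\ell})+h(\alpha D_{k+1}^{s-\ell})\le h\big(\tfrac\alpha8z^{-2}D_k^s\big)+h\big(\tfrac\alpha8D_k^s\big).$$
Apply this with $s=t_k$ for $k=n-1,\dots,0$, where $t_0=0$. ∎

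### 3.3 Higher order models

For $r\ge2$, one averaging step no longer restores isotropy. We show that many steps at the same time scale almost do.

**Lemma 6.** *Let $0<\theta'<1/(r+1)$. There are $b\ge r$ and $z_0,c_1,C_1>0$, depending only on $r$ and $\theta'$, such that for $z\le z_0$, $n\ge C_1$ and $\alpha>0$,*
$$\mathbb E\,h(\alpha Q^{t_n})\le h\big(\alpha\,C_1^{-n}z^{-2\theta'n}I\big)+2e^{-c_1n}\log N.$$

*Proof.* Set $\Gamma=5r(r+1)$ and $\zeta=\log(1/z)$. Define $\varepsilon$ by $63r^2\varepsilon=\frac2{r+1}-2\theta'$, and take $b\ge4r^2\Gamma^2/\varepsilon$ and $n\ge1/\varepsilon$.

For a matrix $R$ and a positive definite $A$, let $\|R\|_A$ be the operator norm of $A^{1/2}RA^{-1/2}$. The bound $\|R\|_A\le\kappa$ is equivalent to $R^TAR\le\kappa^2A$, and also to $RA^{-1}R^T\le\kappa^2A^{-1}$. Consequently
$$\|R\|_{M_\pm(A,B)}\le\max\{\|R\|_A,\|R\|_B\},\qquad\|R\|_{A^s}=\|U_sRU_{-s}\|_A.\tag{5}$$
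We also have $\det A^s=\det A$ and $\det M_+\det M_-=\det A\det B$. Let $E=d/dt$, so that $E^{r+1}=0$ and $U_s=e^{sE}$.

*Step 1: a random sequence of matrices.* Start from $A=Q$ and perform stages $k=n-1,\dots,0$. In stage $k$, put $\ell=z^k/(2b)$ and $J=z^kE$, and do the following.

1. Repeat $b$ times: replace $A$ by $M_+(A^\ell,A^{-\ell})$ or by $M_-(A^\ell,A^{-\ell})$, according to a fair coin.
2. If now $\|J\|_A>1/z$, say that the stage *fails*, and replace $A$ by
$$\tilde A=\Big(\sum_{i=0}^rJ^iA^{-1}(J^T)^i\Big)^{-1}.$$

Clearly $\tilde A\le A$, and $\|J\|_{\tilde A}\le1$ because $J^{r+1}=0$. So stage $k$ always ends with $\|z^kE\|_A\le1/z$. As $\|z^nE\|_Q\le r\le1/z$, every stage begins with
$$\|J\|_A\le z^{-2}.\tag{6}$$
Since $J$ commutes with shifts, (5) shows that $\|J\|_A$ does not increase during the averaging steps. It follows that, when a stage fails,
$$z^{5r}A\le(r+1)^{-1}z^{4r}A\le\tilde A\le A.\tag{7}$$

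Let $A_*$ be the final matrix. For all $s$ and $\alpha$, Lemma 3(b) gives
$$\tfrac12\sum_\pm h(\alpha A^{s\pm\ell})\le\tfrac12\sum_\pm h\big(\tfrac\alpha2M_\pm(A^\ell,A^{-\ell})^s\big).$$
Thus each averaging step removes one sign from (3), where $s$ is the contribution of the remaining signs. Passing from $A$ to $\tilde A$ can only increase $h$. Therefore
$$\mathbb E\,h(\alpha Q^{t_n})\le\mathbb E\,h(\alpha2^{-bn}A_*).\tag{8}$$

*Step 2: the determinant.* Let $B$ be the matrix at the beginning of stage $k$. By (6), $\|U_s\|_B\le ez^{-2r}$ for $|s|\le z^k$, and hence $z^{5r}B\le B^s\le z^{-5r}B$. The matrices produced by the averaging steps of this stage are iterated means of such $B^s$, so they obey the same bounds. The total change of $\log\det A$ in these $b$ steps is therefore at most $\Gamma\zeta$ in modulus.

A single step changes $\log\det A$ by $\pm\chi$ with equal probabilities, where
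$$\chi=\sum_i\log\frac{\mu_i+\mu_i^{-1}}2.$$
Here $\mu_i>0$, and the $\mu_i^2$ are the eigenvalues of $A^\ell$ relative to $A^{-\ell}$, whose product is $1$. The largest $\mu_i$ equals $u=\|U_{2\ell}\|_A\ge1$, so $\chi\ge\log(u/2)$. On the other hand,
$$J/b=\log U_{2\ell}=\sum_{i=1}^r\frac{(-1)^{i-1}}i(U_{2\ell}-I)^i,$$
whence $\|J\|_A\le br(2u)^r$.

If the stage fails, then $\|J\|_A>1/z$ before each of its $b$ steps. For $z\le z_0(b,r)$, this forces $\chi\ge\zeta/(2r)$ at each of them. Martingale increments are orthogonal, so, conditionally on the previous stages,
$$\mathbb P(\text{failure})\cdot\frac{b\,\zeta^2}{4r^2}\le\mathbb E\sum\chi^2\le\Gamma^2\zeta^2.$$
Each stage thus fails with conditional probability at most $\varepsilon$.

We now apply the Azuma–Hoeffding inequality twice over the $n$ stages. Outside an event of probability at most $2e^{-\varepsilon^2n/2}$, at most $2\varepsilon n$ stages fail, and all averaging steps together lower $\log\det A$ by at most $\varepsilon n\Gamma\zeta$. We work outside this event from now on. By (7), each failure lowers $\log\det A$ by at most $\Gamma\zeta$, so
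$$\det A_*\ge z^{-2n+3\Gamma\varepsilon n}.\tag{9}$$

*Step 3: the condition number.* The operators $F_0=2t\,\frac d{dt}-r$ and $F_1=t^2\frac d{dt}-rt$ map $\mathcal P$ into itself, and
$$U_sF_0U_{-s}=F_0+2sE,\qquad U_sF_1U_{-s}=F_1+sF_0+s^2E.$$
Let $\kappa(A)=\max\{z^{-2},\|F_0\|_A,\|F_1\|_A\}$. Since $F_0t^i=(2i-r)t^i$ and $F_1t^i=(i-r)t^{i+1}$, both operators have $Q$-norm at most $r$, and so $\kappa(Q)=z^{-2}$. By (5) and (6), an averaging step multiplies $\kappa$ by at most $3$. By (7), a failure multiplies it by at most $z^{-3r}$. Hence
$$\kappa_*:=\kappa(A_*)\le3^{bn}z^{-2-6r\varepsilon n}.$$
The last stage also ensures that $\|E\|_{A_*}\le1/z\le\kappa_*$.

For $0\le i,j\le r$, the operator $F_1^iE^rF_1^{r-j}$ maps $t^j$ to a nonzero integer multiple of $t^i$, and annihilates the other monomials. So every matrix unit has $A_*$-norm at most $\kappa_*^{3r}$, and every orthogonal matrix has $A_*$-norm at most $(r+1)^2\kappa_*^{3r}$. The ratio of any two eigenvalues of $A_*$ is therefore at most $(r+1)^4\kappa_*^{6r}$. Together with (9) and $\varepsilon n\ge1$, this yields
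$$A_*\ge\frac{(\det A_*)^{1/(r+1)}}{(r+1)^4\kappa_*^{6r}}\,I\ge\frac{z^{-2n/(r+1)+63r^2\varepsilon n}}{(r+1)^4\,3^{6rbn}}\,I=\frac{z^{-2\theta'n}}{(r+1)^4\,3^{6rbn}}\,I.$$
Insert this into (8), and use $h\le\log N$ on the exceptional event. ∎

## 4 Stable reconstruction with noise

### 4.1 Dual certificates

The certificate of [1] is an average of static certificates, each of which interpolates all the particles. Ours is also an average over frames, but each frame serves only a well-separated subset of the particles. The hierarchy of time scales makes ghost particles harmless.

**Proposition 7.** *Let $b\ge r$. There are $\varepsilon_0\in(0,1/(8b)]$ and $C_0$, depending only on $d,r,b$, with the following property. Take integers $1\le n_0\le n$ and $j\ge1$, and set*
$$\bar n=n+r(j+1)+2,\qquad\nu=\begin{cases}n_0+3&\text{if }r=1,\\ \bar n&\text{if }r\ge2.\end{cases}$$
*Assume that:*

1. *$z\le\varepsilon_0$, $\ \nu2^{-j}\le\varepsilon_0$, $\ \Delta\ge z^{n_0}$ and $1\le f_cz^{\bar n}\le2$;*
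2. *every nonempty $\Delta$-separated set $T$ contains a $p$ for which the left-hand side of (4) is at most $\varepsilon_0$.*

*Then $(\mathcal S(b,z,\bar n),f_c)$ is $(\Delta,C_0)$-stable.*

*Proof.* Write $\mathcal S=\mathcal S(b,z,\bar n)$, $\tau=\tau_{\bar n}$ and
$$\rho=z^n,\qquad\delta=z^{\bar n},\qquad\delta'=\delta/z,$$
so that $2\delta'<\rho\le\Delta$. The constants $c,C$ below do not depend on $\varepsilon_0$, which we take sufficiently small.

Let $T$ be $\Delta$-separated. Its subsets are $\Delta$-separated too. By repeated use of assumption 2, we may order its elements $p_1,\dots,p_N$ so that each set
$$\mathcal S_i=\{t\in\mathcal S:\ |p_i(t)-p_{i'}(t)|\ge\rho\text{ for all }i'>i\}$$
satisfies $\tau(\mathcal S_i)\ge1-\varepsilon_0$. For fixed $t$, the points $p_i(t)$ with $t\in\mathcal S_i$ are at mutual distances at least $\rho$.

*Step 1: ghost particles.* Fix any $p\in\Omega$. Call $(t,i)$ a *hit* if
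$$t\in\mathcal S_i,\qquad|p(t)-p_i(t)|\le\delta',\qquad\|p-p_i\|\ge\Delta/2.$$
We claim that
$$\tau\{t:\ (t,i)\text{ is a hit for some }i\}\le2r\varepsilon_0.\tag{10}$$

Define the *scale* of a hit as the least integer $k\ge0$ such that $|p-p_i|<2\delta'$ on $[t-z^k,t+z^k]$. The derivative of $p-p_i$ is bounded by $C$ on $[-2,2]$, and $C\delta<\delta'$, so $k\le\bar n$. The equivalence of norms on $V$, after rescaling, gives
$$|(p-p_i)(s)|\le C\delta'\max\{1,|s-t|/z^k\}^r,\qquad s\in\mathbb R.\tag{11}$$
In particular $z^{n_0}/2\le Cz^{\bar n-1-rk}$. For small $z$ this implies $rk\ge\bar n-n_0-2\ge r(j+1)$. Thus $k\ge j+1$, and at most $\nu$ scales occur.

Fix such a scale $k$ and a cell $\mathcal C$ of generation $k-1-j$. If $(t,i)$ is a hit of scale $k$ with $t\in\mathcal C$, then (11) shows that
$$|p-p_i|\le C\delta'z^{-r(j+1)}=Cz\rho<\rho/2\quad\text{on }\mathcal C.$$
Two such hits $(t,i)$ and $(t',i')$ with $i<i'$ would give $|p_i(t)-p_{i'}(t)|<\rho$, contradicting $t\in\mathcal S_i$. So all these hits involve the same particle $p_i$.

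By the minimality of $k$, each of their times lies within $z^{k-1}$ of a root of $|p-p_i|^2-(2\delta')^2$. This polynomial is nonzero and has at most $2r$ roots. An interval of length $2z^{k-1}$ meets at most one cell of generation $k-1$, so these times have mass at most $2r\,2^{-j}\tau(\mathcal C)$. Summing over $\mathcal C$ and $k$ proves (10).

*Step 2: the kernel.* Fix a Schwartz function $\psi$ on $\mathbb R^d$ whose Fourier transform is an even probability density supported in the unit ball. Then $\psi$ is real and even, $\psi(0)=1$, and $|\psi(x)|\le1-c\min\{1,|x|^2\}$. Put
$$\Psi(v)=\int\psi(v(t))\,d\tau(t),\qquad v\in V.$$
There are $b+1\ge r+1$ cells of generation one, at mutual distances at least $3/(4b)$. By Lagrange interpolation, $|v(t)|\ge c\|v\|$ throughout at least one of them, and this cell has mass at least $2^{-b}$. Hence
$$\Psi(0)=1,\qquad|\Psi(v)|\le1-c\min\{1,\|v\|^2\}.\tag{12}$$
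In particular $D\Psi(0)=0$, and $D^2\Psi(0)$ has an inverse of norm at most $C$. The derivatives of $\Psi$ up to order three are bounded by $C$.

*Step 3: interpolation.* Take $a_i\in\mathbb C$ and $u_i\in V\otimes\mathbb C$, and let $R=\max_i(|a_i|+\|u_i\|)$. Define
$$g_t(x)=\sum_{i:\,t\in\mathcal S_i}\ \sum_{l\in\mathbb Z^d}\big(a_i\psi+u_i(t)\cdot\nabla\psi\big)\Big(\frac{x-p_i(t)-l}\delta\Big),\qquad q(p)=\int g_t(p(t))\,d\tau(t).$$
By Poisson summation, $g_t$ is a trigonometric polynomial with frequencies of modulus at most $1/\delta\le f_c$.

The centres $p_i(t)+l$ in this sum are at mutual distances at least $\rho$, so at most one lies within $\delta'$ of a given $x$. If $x\in[0,1]^d$, such a centre has $l=0$, because the particles stay $\Delta$ away from the boundary. By the decay of $\psi$, the centres farther than $\delta'$ from $x$ contribute at most $CzR$ to each of $g_t(x)$, $\delta\,Dg_t(x)$ and $\delta^2D^2g_t(x)$. In particular $|g_t|\le CR$. Together with (10), this gives
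$$|q(p)|\le C\varepsilon_0R\qquad\text{if }\operatorname{dist}(p,T)\ge\Delta/2.\tag{13}$$

If instead $p=p_i+\delta v$ with $\|\delta v\|<\Delta/2$, then $p\in\Omega$, and all other particles are at distance at least $\Delta/2$ from $p$. We obtain
$$q(p_i+\delta v)=a_i\Psi(v)+D\Psi(v)u_i+e_i(v),\qquad|e_i|+|De_i|+|D^2e_i|\le C\varepsilon_0R.\tag{14}$$
Indeed, $e_i$ accounts for the absence of the centre $p_i(t)$ when $t\notin\mathcal S_i$, for the hits, and for the distant centres. These contribute at most $C\varepsilon_0R$, $C\varepsilon_0R$ and $CzR$, respectively.

Let $\eta_1,\dots,\eta_N$ be complex numbers of modulus one. The conditions $q(p_i)=\eta_i$ and $Dq(p_i)=0$ form the linear system
$$a_i+e_i(0)=\eta_i,\qquad u_i+D^2\Psi(0)^{-1}De_i(0)=0,\qquad i=1,\dots,N.$$
By (14), its matrix differs from the identity by at most $C\varepsilon_0$ in the maximum norm. So it has a solution with $|a_i-\eta_i|+\|u_i\|\le C\varepsilon_0$ for all $i$.

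For this solution, $q(p_i+\delta v)-\eta_i\Psi(v)$ has $C^2$ norm at most $C\varepsilon_0$ on the ball $\|\delta v\|<\Delta/2$, and vanishes at $v=0$ together with its gradient. Its modulus is thus at most $C\varepsilon_0\min\{1,\|v\|^2\}$. By (12), (13) and $1\le f_c\delta\le2$, we conclude that
$$|q(p)|\le1-c\min\{1,f_c^2\operatorname{dist}(p,T)^2\}\ \text{ on }\Omega,\qquad|q(p)-\eta_i|\le Cf_c^2\|p-p_i\|^2\ \text{ on }B_i.\tag{15}$$

*Step 4: stability.* Let $\omega$ and $\lambda$ be as in Definition 2. Denote the integral in (2) by $\mathcal I$, and put $\sigma=\|\mathcal G(\lambda-\omega)\|_*$. Since $|g_t|\le C$, each certificate satisfies $|\int q\,d(\lambda-\omega)|\le C\sigma$.

First choose $\eta_i$ with $\eta_iw_i=|w_i|$. By (15),
$$\|\omega\|_{TV}=\int q\,d\omega\le\|\lambda\|_{TV}-c\,\mathcal I+C\sigma,$$
and so $\mathcal I\le C\sigma$. Next choose $\eta_i$ with $\eta_i(\lambda(B_i)-w_i)=|\lambda(B_i)-w_i|$. Again by (15),
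$$\sum_i|\lambda(B_i)-w_i|\le\Big|\int q\,d(\lambda-\omega)\Big|+C\,\mathcal I\le C\sigma.$$
This proves (2). ∎

### 4.2 Main result

Let $H_2(\theta)=-\theta\log_2\theta-(1-\theta)\log_2(1-\theta)$.

**Theorem 8.** *Let $d,r\ge1$.*

(a) *For every $0<\theta<1/(r+1)$ there are $\gamma$ and $C_0$ such that, for all sufficiently large $f_c$, some Cantor schedule $\mathcal S$ with at most $(\log f_c)^\gamma$ frames makes $(\mathcal S,f_c)$ an $(f_c^{-\theta},C_0)$-stable pair.*

(b) *If $r=1$, then (a) holds for every $\gamma>1/(1-H_2(\theta))$.*

(c) *If $r=1$, there are $C$ and $C_0$ such that, for all sufficiently small $\Delta$, some pair $(\mathcal S,f_c)$ with*
$$|\mathcal S|\le C\log(1/\Delta),\qquad f_c\le\Delta^{-C\log\log(1/\Delta)}$$
*is $(\Delta,C_0)$-stable.*

*Proof.* Put $L=\log(1/\Delta)$, where $\Delta=f_c^{-\theta}$ in (a) and (b). A $\Delta$-separated set of $N$ trajectories satisfies $\log N\le CL$, and $I[p-p']\ge c\Delta^2$ for its distinct elements. We verify the assumptions of Proposition 7. By Lemma 4, the second one holds as soon as $\mathbb E\,h(\alpha_0Q^{t_n})\le\varepsilon_0/6$ for all such sets.

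(a) Fix $\theta'\in(\theta,\frac1{r+1})$ and take $b$ from Lemma 6. For a constant $\gamma'>0$, set
$$n_0=n=\lceil\gamma'\log_2L\rceil,\qquad j=\lceil\sqrt n\,\rceil,\qquad z=1/\lfloor f_c^{1/\bar n}\rfloor.$$
As $f_c\to\infty$, we have $\bar n/n\to1$, $\bar nz\to0$ and $\nu2^{-j}\to0$. For large $f_c$ it follows that $1\le f_cz^{\bar n}\le(1+z)^{\bar n}\le2$ and $z^n=f_c^{-1+o(1)}\le\Delta$. This is the first assumption.

In the bound of Lemma 6, the first term tends to zero by Lemma 3(c), applied with
$$\beta=c\,C_1^{-n}z^{-2\theta'n}\Delta^2=f_c^{2(\theta'-\theta)+o(1)}.$$
The second term is at most $CLe^{-c_1n}$, which tends to zero if $\gamma'$ is large enough. The number of frames is $(b+1)^{\bar n}=L^{\gamma'\log_2(b+1)+o(1)}$.

(b) Take $b=1$, and choose $\theta'\in(\theta,\frac12)$ and $\gamma'<\gamma$ with $\gamma'(1-H_2(\theta'))>1$. Keep the other parameters as in (a), and use Lemma 5. The event $S\ge\theta'n$ contributes $o(1)$, again by Lemma 3(c). By Chernoff's bound, its complement contributes at most $2^{-n(1-H_2(\theta'))}\log N=o(1)$. There are $L^{\gamma'+o(1)}$ frames.

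(c) Take $b=n_0=1$ and $z=1/\lceil\Delta^{-2}\rceil$. Then $\nu=4$, so $j$ can be a constant. Let $n$ be the least integer with $2^n\ge C_2L$, and put $f_c=z^{-\bar n}$. The first assumption holds for small $\Delta$.

In Lemma 5, the event $S=0$ contributes at most $2^{-n}\log N\le\varepsilon_0/12$ if the constant $C_2$ is large. When $S\ge1$, Lemma 3(c) applies with $\beta=cL^{-3}\Delta^{-2}$, and the contribution is $o(1)$. Finally, $2^{\bar n}\le CL$ and $\log f_c\le CL\log L$. ∎

**Remark 9.** Since $1/z$ is an integer, these schedules are subsets of the equally spaced schedule with $K=2bz^{1-\bar n}\le f_c$. They arise from a uniform acquisition by discarding almost all frames.

The theorem covers configurations with a collision in every frame, for which the static hypothesis of [1] fails at every sampling time. An example is a particle at rest in the centre of the cube, which is met in the $k$-th frame by a particle of speed $k\Delta$.

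## 5 Lower bounds

We now examine the three features of Theorem 8: the number of frames, the exponent, and the unequal spacing. In this section $\Delta$ is smaller than a constant depending on $d$ and $r$. We write $o$ for the centre of the cube and $\mathbf e$ for the first coordinate vector.

We shall use the grid
$$\Lambda=\Big\{o+\Delta'\sum_{i=0}^rn_it^i:\ n_i\in\mathbb Z^d,\ \|n_i\|_\infty\le M\Big\},\qquad M=\Big\lfloor\frac1{4(r+1)\Delta'}\Big\rfloor.$$
For $\Delta'=C\Delta$ with a suitable $C$, it is $\Delta$-separated and has at least $c\Delta^{-d(r+1)}$ elements.

### 5.1 Obstructions to uniqueness

The following bounds apply to every reconstruction method, and already to positive weights. Their hypothesis is implied by stability, because positive measures with the same data have the same TV norm.

**Proposition 10.** *Suppose that $\mathcal G$ is injective on the positive measures with $\Delta$-separated support. Then:*

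(a) *$m>\log_2(1/\Delta)-3$;*

(b) *$mf_c^d\ge c\,\Delta^{-d(r+1)}$;*

(c) *if the schedule is equally spaced, $K\ge c\,\Delta^{-r/(r+1)}$.*

*Proof.* The kernel of $\mathcal G$ contains no nonzero real measure with $\Delta$-separated support, since its positive and negative parts would have the same data.

(a) We use the classical switching construction of discrete tomography. Let $s_1,\dots,s_m$ be the sampling times. For $\mathcal K\subseteq\{1,\dots,m\}$, put
$$p_{\mathcal K}(t)=o+\frac18\sum_{k\in\mathcal K}2^{-k}(t-s_k)\,\mathbf e.$$
These trajectories stay within $1/4$ of $o$, and their velocities differ by at least $2^{-m-3}$. The point $p_{\mathcal K}(s_k)$ does not depend on whether $k\in\mathcal K$, so $\sum_{\mathcal K}(-1)^{|\mathcal K|}\delta_{p_{\mathcal K}}$ is in the kernel. Hence $\Delta>2^{-m-3}$.

(b) On real measures supported in $\Lambda$, the equation $\mathcal G\lambda=0$ consists of at most $2m(2f_c+1)^d$ real linear conditions. This number must be at least $|\Lambda|$.

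(c) Consider the $(2M+1)^{r+1}$ elements of $\Lambda$ with all $n_i\in\mathbb Z\mathbf e$. At $t=k/K$, the vector $K^r\sum_in_it^i$ is an integer multiple of $\mathbf e$ of length at most $(r+1)MK^r$. So at most $CMK^{r+1}$ linear conditions make all the measures $\lambda_{k/K}$ vanish. Hence $M^{r+1}\le CMK^{r+1}$. ∎

By (a), the number of frames in Theorem 8(c) is optimal up to a constant factor, and $\gamma<1$ is impossible in Theorem 8(a). The threshold for $\gamma$ in Theorem 8(b) tends to $1$ as $\theta\to0$. By (b), no exponent $\theta>1/(r+1)$ can be reached with $f_c^{o(1)}$ frames, even without noise.

### 5.2 Obstructions to stability

**Proposition 11.** *Suppose that $(\mathcal S,f_c)$ is $(\Delta,C_0)$-stable, with $C_0\ge1$. Then:*

(a) *$C_0^2\,f_c^d\log f_c\ge c\,\Delta^{-d(r+1)}$, whatever the number of frames;*

(b) *if the schedule is equally spaced, $K\ge1/(64\,C_0^2\,\Delta)$, whatever the cutoff.*

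*Proof.* Let $\omega$ and $\lambda$ each consist of $N$ unit masses, on disjoint sets whose union is $\Delta$-separated. Then (2) gives
$$2N\le C_0\|\mathcal G(\lambda-\omega)\|_*.\tag{16}$$

(a) Remove one point from $\Lambda$ and split the rest into $N$ pairs. In each pair, assign one element to $\omega$ and the other to $\lambda$ by a fair coin. For fixed $l$ and $t\in[-1,1]$, the $l$-th Fourier coefficient of $(\lambda-\omega)_t$ is a sum of $N$ independent centred variables of modulus at most $2$. As a function of $t$, it is Lipschitz with constant $CNf_c$. Moreover $N\le Cf_c^{d(r+1)}$, because $f_c\ge2/\Delta$.

Apply Hoeffding's inequality, with a union bound over $l$ and over a $1/(Nf_c)$-net of $[-1,1]$. We find an assignment for which all these coefficients have modulus at most $C\sqrt{N\log f_c}$, at all times. By (1) and (16), $N\le CC_0\sqrt{Nf_c^d\log f_c}$, which is the claim.

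(b) We may assume that $K\Delta\le1/64$. Put $N=\lfloor\frac14\sqrt{K/\Delta}\rfloor\ge\frac18\sqrt{K/\Delta}$, and place particles on a parabola in phase space:
$$p_i(t)=o+\Delta\Big(it+\frac{i(i-1)}{2K}\Big)\mathbf e,\qquad-N<i\le N.$$
They stay within $1/16$ of $o$, and their velocities differ by at least $\Delta$. Let $\omega$ and $\lambda$ be the sums of the masses $\delta_{p_i}$ over even and odd $i$, respectively. We have
$$p_i(k/K)=o+\frac{\Delta}{2K}\,i\,(i+2k-1)\,\mathbf e.$$
This position is invariant under $i\mapsto1-2k-i$, which reverses parity. (The same involution produces the zeros of Jacobi's theta function.) At most $2|k|$ indices are sent outside the range $-N<i\le N$, and all the others cancel in pairs in frame $k$. By (1), $\|\mathcal G(\lambda-\omega)\|_*\le2K$. Now (16) gives $\frac18\sqrt{K/\Delta}\le C_0K$. ∎

## 6 Conclusion

For separated polynomial trajectories of degree $r$, the critical separation for stability with a bounded constant, in the sense of (2), has exponent exactly $1/(r+1)$ in every dimension. Each smaller positive exponent is reached by TV minimization from polylogarithmically many frames, with no assumption on individual frames or on ghost particles. Equally spaced sampling needs a power of $f_c$ frames for the same task.

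Several questions remain. We have not determined the best $\gamma$ for a fixed $\theta$, and in particular whether $O(\log f_c)$ frames suffice. The endpoint $\theta=1/(r+1)$ is not covered. Proposition 11(a) concerns the norm $\|\cdot\|_*$, and does not exclude noiseless recovery at smaller separations from polynomially many frames. Finally, the results are asymptotic, and our constants are too large to prescribe schedules for the cutoffs used in practice.
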